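\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tN}{\widetilde{N}}

\begin{document}

\title{\textbf{The adjoint equation of G-stochastic control systems with jumps: a sharp condition on the jump coefficient}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vector-valued linear G-BSDE with jumps that serves as adjoint equation under volatility uncertainty. The G-Brownian motion is one-dimensional and nondegenerate, the L\'evy measure $\nu$ is known, the data are bounded, and the Jacobian of the diffusion coefficient is diagonal. Fix a bounded $c\in L^2(\nu)$ that dominates the off-diagonal entries of the Jacobian of the jump coefficient, and put $\psi(\lambda)=\int(\lambda c)\wedge(\lambda c)^2d\nu$. We prove that all such equations of dimension $n\ge2$ have a unique square integrable solution if and only if $\int^\infty d\lambda/\psi(\lambda)=\infty$. When the integral converges, an equation with constant coefficients and constant terminal value has a continuum of bounded solutions. We also determine the worst-case dependence on the terminal value in the uniform norm, up to a constant factor in the time horizon. For $\alpha$-stable small jumps the condition is $\alpha\le1$, and at $\alpha=1$ the H\"older exponent of this dependence can decay exponentially with the horizon.
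\end{abstract}

\section{Introduction}

Let an $\mathbb{R}^n$-valued state obey
\begin{equation}\label{state}
dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t)dB_t+\gamma(t,x_t,u_t)d\langle B\rangle_t+\int_\Gamma f(t,x_{t-},\theta,u_t)\tN(dt,d\theta),
\end{equation}
where $B$ is a G-Brownian motion \cite{Peng} and $\tN$ is a compensated Poisson measure with intensity $\nu(d\theta)dt$. The control $u$ is chosen to minimize
\[
J(u)=\hE\Big[g(x_T)+\int_0^Th(t,x_t,u_t)dt\Big].
\]
Gherbal, Redjil and Kebiri \cite[Section 4]{GRK} state maximum principles for strict, nearly optimal and relaxed controls of this system. Each of them asserts that the adjoint equation
\begin{equation}\label{adj0}
\begin{split}
dp_t={}&-\Big\{h_x+b_x^\top p_t+\int_\Gamma f_x^\top r_t\,d\nu\Big\}dt-\{\gamma_x^\top p_t+\sigma_x^\top q_t\}d\langle B\rangle_t\\
&+q_tdB_t+\int_\Gamma r_t(\theta)\tN(dt,d\theta)+dk_t,\qquad p_T=g_x(x_T),
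\end{split}
\end{equation}
or its relaxed version, has a unique square integrable solution. The passage to relaxed controls uses a stability theorem for the same equation. (The $\nu$-integral is printed in \cite{GRK} with $f$; linearization gives $f_x$.) As usual, we take each component of $k$ to be a nonincreasing G-martingale. We ask for which jump coefficients uniqueness and stability can hold.

Under a single probability, it is enough that $f_x$ be bounded in $L^2(\nu)$, in every dimension. This goes back to Tang and Li \cite{TL}; see also \cite{BBP}.

Under volatility uncertainty, Hu, Ji, Peng and Song \cite{HJPS} solved scalar equations without jumps, and Biagini et al.\ \cite{BMOP} used them as adjoint equations. Liu \cite{Liu} solved systems without jumps whose $i$th generator depends on $q$ only through $q^i$; see \cite{HTW} for quadratic growth. With jumps, Paczka \cite{Pa} proved a martingale representation for finite activity, and \cite{KPZ,PRS} develop scalar second order BSDEs. None of these results covers a coupling of the components through $r$. The difficulty is that different components of $k$ vanish under different, mutually singular, laws.

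We keep Liu's restriction, which here means that $\sigma_x$ is diagonal. We take $B$ one-dimensional with variance rate in $[a_1,a_2]$, where $0<a_1<a_2$, and we assume bounded data. Let a bounded $c\in L^2(\nu)$ dominate the off-diagonal entries of $f_x$, and set
\[
\psi(\lambda)=\int_\Gamma(\lambda c)\wedge(\lambda c)^2\,d\nu .
\]
For $n\ge2$ we prove that all equations of this class are uniquely solvable if and only if
\begin{equation}\label{div}
\int_1^\infty\frac{d\lambda}{\psi(\lambda)}=\infty .
\end{equation}
More precisely, measuring $p$ in the uniform norm, there are three regimes.
\begin{enumerate}
\item If $c\in L^1(\nu)$, the solution exists, is unique, and is Lipschitz in $p_T$.
\item If $c\notin L^1(\nu)$ and \eqref{div} holds, it exists, is unique, and is continuous in $p_T$, but need not be Lipschitz. We find the modulus of continuity up to a constant factor in $T$.
\item If \eqref{div} fails, there is a control problem with coefficients smooth in $(x,u)$ and a unique optimal control whose adjoint equation has a continuum of bounded solutions. Their initial values fill a square.
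\end{enumerate}
A finite $\nu$ falls in the first regime, so in that case we obtain a proof of the solvability assertion of \cite{GRK} for \eqref{adj0} under our assumptions. The third regime shows where every extension must stop. We do not address the Hamiltonian inequality.

The function $\psi$ is comparable to the branching mechanism $\int(e^{-\lambda c}-1+\lambda c)d\nu$. Thus the failure of \eqref{div} is Grey's condition \cite{Grey} for extinction of a continuous-state branching process in finite time.

Our upper bound combines two known devices: the jumps of a bounded solution are bounded \cite{Be}, and the martingale integrands depend on the solution with exponent $1/2$ \cite{HJPS}. We then optimize a cutoff, in the manner of Yudovich \cite{Yu}. Exponentially decaying H\"older exponents occur in that setting too \cite{BC}. The lower bound comes from an explicit feedback that steers each component of $p$ by the jumps of the other.

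Section 2 gives the setting and assumptions. Section 3 contains the a priori estimates and the stability theorem. Section 4 proves existence, constructs the example, and concludes with the main theorem.

\section{Formulation of the problem}

\subsection{The sublinear expectation space}

Fix $T>0$, $0<a_1<a_2$, and a $\sigma$-finite measure $\nu$ on a compact metric space $\Gamma$. Let $\Omega$ be the canonical space of a real continuous path $B$ with $B_0=0$ and a point measure $N$ on $(0,T]\times\Gamma$, with natural filtration $(\cF_t)$. As in \cite{NN}, let $\cP$ consist of all laws under which, in this filtration, $B$ is a martingale with $a_1dt\le d\langle B\rangle_t\le a_2dt$ and $N$ is a Poisson measure with compensator $\nu(d\theta)dt$. Put
\[
\hE=\sup_{P\in\cP}\E^P,\qquad \|X\|_\alpha=\hE[|X|^\alpha]^{1/\alpha},\qquad G(\eta)=\tfrac12(a_2\eta^+-a_1\eta^-).
\]
Identities and bounds hold quasi-surely unless a law is specified, and $\|\cdot\|_\infty$ is the quasi-sure uniform norm. We write $|\cdot|$ for the maximum norm, $\E_t^P$ for conditional expectation given $\cF_t$, and $\langle\cdot,\cdot\rangle_\nu$, $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$.

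Let $\cP(t,P)$ be the set of laws in $\cP$ that agree with $P$ on $\cF_t$. We use two elementary properties.

\smallskip
(P1) Any $P\in\cP$ can be continued after $t$, within $\cP(t,P)$, so that $d\langle B\rangle/dt$ is a prescribed adapted step process with values in $\{a_1,a_2\}$.

(P2) Let $F_j\in\cF_{t_j}$ be finitely many disjoint events with union $F$, and let $P_j\in\cP(t_j,P)$. Then $\sum_jP_j(\,\cdot\cap F_j)+P(\,\cdot\setminus F)$ belongs to $\cP(\min_jt_j,P)$.
\smallskip

For (P1), adjoin an independent Brownian motion and Poisson measure. For (P2), check the martingale conditions between consecutive times $t_j$.

The space $L_G^\alpha(\cF_t)$ is the $\|\cdot\|_\alpha$-closure of the bounded Lipschitz functions of finitely many variables $B_s$ and $N((0,s]\times E)$, with $s\le t$ and $\nu(E)<\infty$. We omit $\cF_T$ from the notation. The space $M_G^2$ is the closure of the predictable step processes with such coefficients, for the norm $\hE[\int_0^T\eta_t^2dt]^{1/2}$. Its $L^2(\nu)$-valued analogue is $H_G^2$. These spaces are stable under Lipschitz maps and under multiplication by their bounded elements. Indefinite integrals against $dt$, $d\langle B\rangle$, $dB$ and $\tN$ lie in $M_G^2$, take values in $L_G^2$, and depend continuously on the integrand for the norm $\|\sup_t|\cdot|\|_2$.

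\begin{definition}
Let $\cK$ be the set of continuous nonincreasing processes $K$ with $K_0=0$ and $K_t\in L_G^2(\cF_t)$ such that
\begin{equation}\label{min}
\inf_{P'\in\cP(t,P)}\E^{P'}[K_t-K_T]=0\qquad\text{for all }t\in[0,T],\ P\in\cP .
\end{equation}
\end{definition}

Condition \eqref{min} is the G-martingale property $\hE_t[K_T]=K_t$ in its dual form \cite{STZ}. The set $\cK$ is contained in $M_G^2$ and is closed for $\|\sup_t|\cdot|\|_2$.

\subsection{The adjoint equation}

We write \eqref{adj0} with general coefficients:
\begin{equation}\label{adj}
\begin{split}
dp_t={}&-\Big\{\bar h_t+\bar b_tp_t+\int_\Gamma\bar f_tr_t\,d\nu\Big\}dt-\{\bar\gamma_tp_t+\bar\sigma_tq_t\}d\langle B\rangle_t\\
&+q_tdB_t+\int_\Gamma r_t(\theta)\tN(dt,d\theta)+dk_t,\qquad p_T=\xi .
\end{split}
\end{equation}
Fix a bounded nonnegative $c\in L^2(\nu)$ with $\|c\|_\nu>0$. Our assumptions (A) are the following.

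\smallskip
(A1) The entries of $\xi$ lie in $L_G^2$, those of $\bar h,\bar b,\bar\gamma,\bar\sigma$ lie in $M_G^2$, and all are bounded by a constant $L$.

(A2) The matrix $\bar\sigma$ is diagonal.

(A3) The entries of $\bar f$ lie in $H_G^2$. They satisfy $|\bar f^{ij}_t(\theta)|\le c(\theta)$ for $i\ne j$, and $|\bar f^{ii}_t(\theta)|\le c_0(\theta)$ for some bounded $c_0\in L^2(\nu)$.

\begin{definition}
A solution of \eqref{adj} is a quadruple $(p,q,r,k)$ satisfying it, with $p$ adapted and c\`adl\`ag, $p^i,q^i\in M_G^2$, $r^i\in H_G^2$ and $k^i\in\cK$ for each $i$. It is called bounded if $p$ is bounded.
\end{definition}

The function $\psi$ is an increasing homeomorphism of $[0,\infty)$. The ratio $\psi(\lambda)/\lambda^2$ is nonincreasing, while $\psi(\lambda)/\lambda$ is nondecreasing with limit $\int c\,d\nu$. We have
\begin{gather}
\int_{\{c>1/\lambda\}}c\,d\nu\le\frac{\psi(\lambda)}{\lambda},\qquad\int_{\{c\le1/\lambda\}}c^2d\nu\le\frac{\psi(\lambda)}{\lambda^2},\label{split}\\
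\int_\lambda^{\lambda'}\frac{dx}{\psi(x)}\le\frac{\lambda}{\psi(\lambda)}\log\frac{\lambda'}{\lambda}\qquad(0<\lambda\le\lambda').\label{log}
\end{gather}
Both the upper and the lower bound will be expressed through
\[
I(\varepsilon,\Delta)=\int_{1/\Delta}^{1/\varepsilon}\frac{d\lambda}{\psi(\lambda)},\qquad0\le\varepsilon<\Delta\le1,
\]
where $1/0=\infty$. The letter $C$ denotes constants depending only on $n$, $T$, $L$, $a_1$, $a_2$, $\nu$, $c$ and $c_0$.

\section{A priori estimates and stability results}

Condition \eqref{div} is not assumed in this section.

\subsection{Scalar equations}

The first two lemmas adapt arguments of Soner, Touzi and Zhang \cite{STZ} and Song \cite{Song}; see \cite{Pa} for finite activity. We include proofs because $\nu$ may be infinite.

Fix $s\in[0,T]$, $P\in\cP$ and $F_0\in\cF_s$ with $P(F_0)>0$. Let $\mathcal Q$ be the set of laws $P'(\,\cdot\mid F_0)$ with $P'\in\cP(s,P)$. For $\alpha>1$ put
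\[
\|X\|_{\alpha,\infty}=\sup_{Q\in\mathcal Q}\ \sup_{x>0}\ x\,Q(|X|>x)^{1/\alpha}.
\]
Integrating the tail gives, for $Q\in\mathcal Q$, any event $F$ and $1\le\alpha'<\alpha$,
\begin{equation}\label{kol}
\E^Q[|X|^{\alpha'}1_F]\le\frac{\alpha}{\alpha-\alpha'}\|X\|_{\alpha,\infty}^{\alpha'}\,Q(F)^{1-\alpha'/\alpha}.
\end{equation}

\begin{lemma}\label{max}
Let $Y$ be adapted and c\`adl\`ag, $X\ge0$ and $K\in\cK$. Suppose that $Y_\tau\le\E^{P'}_\tau[X+K_\tau-K_T]$, $P'$-a.s., for all $P'\in\cP$ and $\tau\in[s,t]$. Then
\[
\Big\|\sup_{[s,t]}Y^+\Big\|_{\alpha,\infty}\le\frac{\alpha}{\alpha-1}\|X\|_{\alpha,\infty}.
\]
\end{lemma}

\begin{proof}
Fix $P'\in\cP(s,P)$, $x,\epsilon>0$ and $t_1<\dots<t_J$ in $[s,t]$. Let $F_j$ be the part of $F_0$ on which $Y_{t_j}$ is the first of $Y_{t_1},\dots,Y_{t_J}$ to exceed $x$, and let $F=\bigcup_{j\ge1}F_j$. Choose $P_j\in\cP(t_j,P')$ with $\E^{P_j}[K_{t_j}-K_T]\le\epsilon$. The law $\bar P\in\cP(s,P)$ given by (P2) satisfies
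\[
\bar P(F)=P'(F),\qquad xP'(F)\le\E^{\bar P}[X1_F]+J\epsilon .
\]
Divide by $P(F_0)$, apply \eqref{kol} with $\alpha'=1$, let $\epsilon\to0$, and refine the grid.
\end{proof}

\begin{lemma}\label{rep}
Every $X\in L_G^4$ is the terminal value of a process
\[
Y_t=Y_0+\int_0^tZ\,dB+\int_0^t\!\!\int_\Gamma U\,d\tN+K_t
\]
with $Y_0\in\mathbb R$, $Z\in M_G^2$, $U\in H_G^2$ and $K\in\cK$.
\end{lemma}

\begin{proof}
Take a partition $t_0<\dots<t_J$ of $[0,T]$, disjoint sets $E_1,\dots,E_m$ of finite measure, and an integer $M$. First let $X$ be a bounded Lipschitz function of the variables $B_{t_j}-B_{t_{j-1}}$ and $M\wedge N((t_{j-1},t_j]\times E_l)$. Such $X$ are dense in $L_G^4$. Freeze the variables with $j<J$ and solve on $[t_{J-1},T]$
\[
\partial_tv_z+G(\partial_x^2v_z)+\sum_{l:\,z_l<M}\nu(E_l)(v_{z+e_l}-v_z)=0,\qquad z\in\{0,\dots,M\}^m,
\]
with terminal data given by $X$.

Taken in decreasing order of $\sum_lz_l$, these are scalar equations. By comparison, their bounded viscosity solutions are Lipschitz in $x$ and in the frozen variables, and $\frac12$-H\"older in $t$. For a convex uniformly parabolic equation with bounded H\"older source, the interior estimate \cite{Wang} bounds the $C^{1+\alpha/2,2+\alpha}$ norm, for some $\alpha>0$, by the uniform norm of the solution and the H\"older norm of the source. Hence, for $t\le T-\epsilon$, the functions $\partial_xv_z$ and $\partial_x^2v_z$ are bounded and uniformly continuous in all variables.

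It\^o's formula gives the representation on $[t_{J-1},T-\epsilon]$, with $Z=\partial_xv$, with $U$ given by the increments of $v$ in $z$, and with
\[
dK=\tfrac12\eta\,d\langle B\rangle-G(\eta)dt,\qquad\eta=\partial_x^2v.
\]
Every process of this form with $\eta\in M_G^2$ is in $\cK$. For step processes this follows from (P1), using $a_2$ where $\eta\ge0$ and $a_1$ elsewhere, and in general it follows by closedness. Repeat the construction on the earlier intervals. Since $Z$ and $U$ are bounded independently of $\epsilon$, the increments of $K$ on the omitted intervals have $\|\cdot\|_2$-norm $O(\sqrt\epsilon)$. We may therefore let $\epsilon\to0$.

Now let $X,X'$ be two such variables. Apply Lemma \ref{max} with $s=0$, $F_0=\Omega$ and $\alpha=4$ to $Y-Y'$ and to $Y'-Y$. By \eqref{kol},
\[
\|\sup|Y-Y'|\|_2\le C\|X-X'\|_4 .
\]
It\^o's formula for $(Y-Y')^2$ then gives
\[
\hE\int_0^T\big(|Z-Z'|^2+\|U-U'\|_\nu^2\big)dt\le C\|X-X'\|_4\big(\|X-X'\|_4+\|K_T\|_2+\|K'_T\|_2\big).
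\]
Taking $X'=0$ and expressing $K_T$ from the representation, we get $\|K_T\|_2\le C\|X\|_4$. Thus $Y,Z,U$, and hence $K$, converge along any sequence of such variables that converges in $L_G^4$.
\end{proof}

For a nonnegative progressive process $w$, put
\[
[w]_{s,t}^2=\sup_{P\in\cP}\ \sup_{s\le\tau\le t}\Big\|\E^P_\tau\int_\tau^tw^2\Big\|_{L^\infty(P)},
\]
where integrals without a differential are with respect to time. Successive conditioning gives the energy inequality
\begin{equation}\label{energy}
\hE\Big[\Big(\int_0^Tw^2\Big)^j\Big]\le j!\,[w]_{0,T}^{2j},\qquad j\ge1 .
\end{equation}

Fix $\beta\in M_G^2$ and $\kappa\in H_G^2$ with $|\beta|\le L$ and $|\kappa|\le c_0\wedge\frac12$. Consider
\begin{equation}\label{scal}
dY=-dV-\beta Z\,d\langle B\rangle-\langle\kappa,U\rangle_\nu dt+Z\,dB+\int_\Gamma U\,d\tN+dK .
\end{equation}
Here $V$ is a sum of $dt$- and $d\langle B\rangle$-integrals of elements of $M_G^2$, and $|dV|\le w\,dt$ with $[w]_{0,T}<\infty$. Primes denote a second solution with the same $\beta,\kappa$ and other data $V',Y'_T$. Put
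\[
e=(Z^2+\|U\|_\nu^2)^{1/2},\qquad\hat e=(|Z-Z'|^2+\|U-U'\|_\nu^2)^{1/2}.
\]

\begin{lemma}\label{scalar}
\begin{enumerate}
\item[(i)] If $|Y|\le R$ on $[s,t]$, then $\E_s^P\int_s^te^2\le CR\big(R+\E_s^P\int_s^tw\big)$ for every $P\in\cP$.
\item[(ii)] If $|Y|$, $|Y'|$, $[w]_{0,T}$, $[w']_{0,T}$ are at most $R$, and $|Y-Y'|\le m$ on $[s,t]$, then $[\hat e]_{s,t}^2\le CRm$.
\item[(iii)] If $Y,Y'$ are bounded and $|d(V-V')|\le(w_0+\hat w)dt$ on $(s,t]$, with $w_0$ constant, then
\[
\|Y_s-Y'_s\|_\infty\le\|Y_t-Y'_t\|_\infty+w_0(t-s)+C\sqrt{t-s}\,[\hat w]_{s,t}.
\]
\item[(iv)] For every bounded $Y_T\in L_G^2$, equation \eqref{scal} has a bounded solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply It\^o's formula to $(R-Y)^2$. The term $-2(R-Y)dK$ is nonnegative. After localization we obtain
\[
(a_1\wedge1)\,\E_s^P\int_s^te^2\le4R^2+4R\,\E_s^P\int_s^t(w+Ce),
\]
and Young's inequality gives the claim. This argument only requires $\int_0^Te^2<\infty$ almost surely.

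(ii) By (i), the first three terms of \eqref{scal} have conditional expected total variation at most $CR$ on any interval. Taking conditional expectations in \eqref{scal} gives the same bound for $K$, and likewise for the primed solution. Now apply It\^o's formula to $(Y-Y')^2$, and note that $|Y_t-Y'_t|^2\le2Rm$.

(iii) Let $D$ be the stochastic exponential of $\int\beta\,dB+\iint\kappa\,d\tN$. It is positive, and $\sup D$ and $\sup D^{-1}$ have all moments bounded uniformly in $P$. For $\tau\ge s$, the ratio $D_\tau/D_s$ has conditional mean $1$ and conditional second moment at most $C$. The product rule shows that \eqref{scal} is equivalent to
\begin{equation}\label{prod}
d(DY)=D(dK-dV)+D(Z+\beta Y)dB+D_-\int_\Gamma\big((1+\kappa)U+\kappa Y_-\big)d\tN .
\end{equation}
The stochastic integrals are martingales by the Burkholder--Davis--Gundy inequality. Let $\varrho$ be the right side of the claimed bound. Subtract the two equations \eqref{prod}, use $dK'\le0$, and apply Cauchy--Schwarz to $\int D\hat w$. Under every $P'\in\cP$ this gives
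\[
Y_s-Y'_s\le\varrho+\E_s^{P'}\big[D_s^{-1}(\sup D)(K_s-K_T)\big].
\]
Given $P$, choose $P'$ along a minimizing sequence in \eqref{min} at time $s$. The $L^{3/2}(P')$-norm of $K_s-K_T$ tends to $0$ by interpolation, and so the expectation of the last term tends to $0$. Since $P'=P$ on $\cF_s$, we get $\E^P(Y_s-Y'_s-\varrho)^+=0$. Exchange $Y$ and $Y'$ to conclude.

(iv) The variable $X=D_TY_T+\int_0^TD\,dV$ is in $L_G^1$ and has all moments by \eqref{energy}. By truncation it is in $L_G^4$. Let $(\tilde Y,\tilde Z,\tilde U,\tilde K)$ be its representation from Lemma \ref{rep}, and set
\begin{gather*}
Y=D^{-1}\Big(\tilde Y-\int_0^\cdot D\,dV\Big),\qquad K=\int_0^\cdot D^{-1}d\tilde K,\\
Z=D_-^{-1}\tilde Z-\beta Y_-,\qquad U=\frac{D_-^{-1}\tilde U-\kappa Y_-}{1+\kappa}.
\end{gather*}
Then \eqref{prod} holds, and hence so does \eqref{scal}. For every $P$,
\[
D_sY_s=\E_s^P\Big[D_TY_T+\int_s^TD\,dV+\tilde K_s-\tilde K_T\Big].
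\]
Condition \eqref{min} for $\tilde K$ gives $|Y_s|\le\|Y_T\|_\infty+C[w]_{0,T}$. By (i) and \eqref{energy}, $\int_0^Te^2$ has all moments. Truncating $D^{-1}$ now shows that $Y_t\in L_G^2(\cF_t)$, $Y,Z\in M_G^2$ and $U\in H_G^2$. Equation \eqref{scal} gives $K_t\in L_G^2(\cF_t)$. Finally $K_s-K_T\le(\sup D^{-1})(\tilde K_s-\tilde K_T)$, which yields \eqref{min} by the interpolation used in (iii).
\end{proof}

\subsection{Boundedness of the adjoint process}

The next lemma lets us work in the uniform norm. We prove it in weak $L^2$, where Lemma \ref{max} loses no integrability.

\begin{lemma}\label{bdd}
Under (A), every solution of \eqref{adj} satisfies $\|p\|_\infty\le C$.
\end{lemma}

\begin{proof}
Suppose $|p_t|\le R$. We show that $|p_s|\le C(1+R)$ whenever $t-s$ is below a positive constant independent of $R$. Backward induction from $T$ then proves the lemma.

Fix $P$ and $F_0\in\cF_s$, and define $\mathcal Q$ and $\|\cdot\|_{2,\infty}$ as above. Put $\bar c=c+c_0$, $p^*=\sup_{[s,t]}|p|$ and
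\[
W_\tau=\int_s^\tau\Big(1+|p|+|q|+\int_\Gamma\bar c\,|r|\,d\nu\Big).
\]
Both $p^*$ and $W_t$ have finite $\|\cdot\|_2$-norm, hence finite $\|\cdot\|_{2,\infty}$-norm. For $\tau\in[s,t]$ and $P'\in\cP$ we have $\pm p^i_\tau\le\E^{P'}_\tau[R+CW_t+k^i_\tau-k^i_T]$. Lemma \ref{max} gives
\begin{equation}\label{pstar}
\|p^*\|_{2,\infty}\le C(R+\|W_t\|_{2,\infty}).
\end{equation}

Now work under a fixed $Q\in\mathcal Q$, and fix $x>0$. Put
\[
\varsigma=t\wedge\inf\{\tau:W_\tau>x\},\qquad F=\{W_t>x\}=\{\varsigma<t\},\qquad X=(1+p^*+W_t)1_F .
\]
By \eqref{adj}, the continuous increasing process $A_\tau=k^i_\varsigma-k^i_{\tau\vee\varsigma}$ satisfies $\E_\tau[A_t-A_\tau]\le C\,\E_\tau X$ at all stopping times $\tau\in[s,t]$. The Garsia--Neveu inequality \cite[Chapter VI]{DM} says that this implies $\|A_t\|_{L^{3/2}(Q)}\le C\|X\|_{L^{3/2}(Q)}$. Let $\Sigma$ be the sum of the quadratic variations over $(\varsigma,t]$ of the martingale parts of the $p^i$. Equation \eqref{adj} and the Burkholder--Davis--Gundy inequality give
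\[
\|\Sigma^{1/2}\|_{L^{3/2}(Q)}\le C\|X\|_{L^{3/2}(Q)}.
\]

Put $\Xi=t-\varsigma+\int_\varsigma^t\int_\Gamma\bar c^{\,2}dN$. Since $\bar c\in L^2(\nu)\cap L^4(\nu)$,
\[
\E^Q\Xi^{3/2}\le\E^Q[\Xi+\Xi^2]\le C(t-s)Q(F).
\]
In $\E^Q[W_t-W_\varsigma]$ replace $d\nu\,dt$ by $dN$. Then Cauchy--Schwarz, H\"older's inequality, \eqref{kol} and \eqref{pstar} yield
\begin{align*}
xQ(W_t>2x)&\le\E^Q[W_t-W_\varsigma]\le C\,\E^Q\big[(X+\Sigma^{1/2})\,\Xi^{1/2}\big]\\
&\le C(t-s)^{1/3}Q(F)^{1/2}\big(1+R+\|W_t\|_{2,\infty}\big).
\end{align*}
Multiply by $4x$, use $xQ(F)^{1/2}\le\|W_t\|_{2,\infty}$, and take the supremum over $x$ and $Q$. We obtain
\[
\|W_t\|_{2,\infty}\le C(t-s)^{1/3}\big(1+R+\|W_t\|_{2,\infty}\big).
\]
For small $t-s$ this gives $\|W_t\|_{2,\infty}\le1+R$. By \eqref{pstar} and \eqref{kol}, $\E^P[\,|p_s|\mid F_0]\le C(1+R)$. Since $P$ and $F_0$ are arbitrary, $|p_s|\le C(1+R)$.
\end{proof}

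\subsection{Stability theorem for the adjoint equation}

Put $\beta^i=\bar\sigma^{ii}$, $\kappa^i=\bar f^{ii}1_{\{c_0\le1/2\}}$ and
\[
dV^i(p,r)=\Big\{\Big(\bar h+\bar bp+\int_\Gamma\bar fr\,d\nu\Big)^i-\langle\kappa^i,r^i\rangle_\nu\Big\}dt+(\bar\gamma p)^id\langle B\rangle .
\]
Call a quadruple a \emph{successor} of $(p,q,r,k)$ if, for each $i$, its $i$th component is a bounded solution of \eqref{scal} with data $\beta^i,\kappa^i,V^i(p,r)$. Let $\mathcal B_R$ be the set of quadruples with $|p|\le R$ whose $i$th component solves \eqref{scal} with $\beta^i,\kappa^i$ and some $V$ for which $[w]_{0,T}\le R$. For quadruples, $e^2$ and $\hat e^2$ denote sums over the components. Then
\begin{equation}\label{Vbound}
|dV^i(p,r)|\le C(1+|p|+e)\,dt .
\end{equation}

\begin{lemma}\label{key}
Let $(p,q,r,k)$ and $(p',q',r',k')$ be in $\mathcal B_R$, and let $\tilde p,\tilde p'$ be the first entries of successors of them. Put
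\[
m(s)=\sup_{\tau\ge s}\|p_\tau-p'_\tau\|_\infty,\qquad\tilde m(s)=\sup_{\tau\ge s}\|\tilde p_\tau-\tilde p'_\tau\|_\infty .
\]
Then, for $s\le t$ and $\lambda\ge1$,
\begin{equation}\label{basic}
\tilde m(s)\le\tilde m(t)+C_1(t-s)\frac{\psi(\lambda)}{\lambda}\,m(s)+\frac{C_2}{\lambda}.
\end{equation}
Here $C_1$ is independent of $T$ and $R$, and $C_2=1+CR$.
\end{lemma}

\begin{proof}
At an atom $(\tau,\theta)$ of $N$, the process $p-p'$ jumps by $(r-r')_\tau(\theta)$. So $N$ does not charge the predictable set $\{\tau>s,\ |r-r'|>2m(s)\}$, and neither does its compensator.

We use $|r-r'|\le2m(s)$ for the remaining diagonal terms, which live on the set $\{c_0>\frac12\}$ of finite measure, and for the off-diagonal terms on $\{c>1/\lambda\}$. On $\{c\le1/\lambda\}$ we use Cauchy--Schwarz. By \eqref{split} and $\psi(\lambda)/\lambda\ge\psi(1)$, after time $s$ we have
\[
|dV^i(p,r)-dV^i(p',r')|\le\Big(C'\frac{\psi(\lambda)}{\lambda}m(s)+\frac{\sqrt{n\psi(\lambda)}}{\lambda}\,\hat e\Big)dt,
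\]
with $C'$ independent of $T$ and $R$. Lemma \ref{scalar}(ii) gives $[\hat e]^2_{s,t}\le CRm(s)$. Apply Lemma \ref{scalar}(iii) on $[\tau,t]$ for each $\tau\in[s,t]$. Its last term is at most
\[
\frac{C}{\lambda}\sqrt{R(t-s)\psi(\lambda)m(s)}\le(t-s)\frac{\psi(\lambda)}{\lambda}m(s)+\frac{C^2R}{\lambda}.\qedhere
\]
\end{proof}

\begin{lemma}\label{osg}
Let $m:[0,T]\to[0,\infty)$ be nonincreasing and satisfy \eqref{basic} with $\tilde m=m$. If $m(T)\le\varepsilon<\Delta\le1\wedge m(0)$, then
\begin{equation}\label{upper}
I(\varepsilon,\Delta)\le4C_1T+\frac{\log(4C_2)}{\Delta\,\psi(1/\Delta)} .
\end{equation}
In particular, \eqref{div} and $m(T)=0$ imply $m\equiv0$.
\end{lemma}

\begin{proof}
Taking $\lambda$ large and then $t-s$ small in \eqref{basic} shows that $m$ is continuous. Put $\delta_j=2^{-j}\Delta$ and $\lambda_j=4C_2/\delta_j$. Let $J$ be the largest index with $\delta_J\ge\varepsilon$; if $\varepsilon=0$, let $J=\lambda_J=\infty$. In either case $\lambda_J\ge1/\varepsilon$.

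For finite $j\le J$ choose $t_j$ with $m(t_j)=\delta_j$. These times increase. For $j<J$, inequality \eqref{basic} on $[t_j,t_{j+1}]$ with $\lambda=\lambda_j$ gives
\[
4C_1(t_{j+1}-t_j)\ge\frac{\lambda_j}{\psi(\lambda_j)}\ge\int_{\lambda_j}^{\lambda_{j+1}}\frac{d\lambda}{\psi(\lambda)} .
\]
Sum over $j$, and bound the integral from $1/\Delta$ to $\lambda_0$ by \eqref{log}.
\end{proof}

\begin{theorem}[Stability]\label{stab}
Let $p,p'$ come from solutions of \eqref{adj} with the same coefficients and with terminal values $\xi,\xi'$, both satisfying (A). If
\[
\|\xi-\xi'\|_\infty\le\varepsilon<\Delta\le1\wedge\|p-p'\|_\infty,
\]
then \eqref{upper} holds, with $C_1$ independent of $T$ and $C_2\le C$.
\end{theorem}

\begin{proof}
By Lemma \ref{bdd}, Lemma \ref{scalar}(i) and \eqref{Vbound}, a solution satisfies
\[
\E_s^P\int_s^Te^2\le C\Big(1+\E^P_s\int_s^Te\Big).
\]
The left side is finite, so $[e]_{0,T}\le C$. Thus every solution lies in $\mathcal B_R$ with $R\le C$ and is its own successor. Apply Lemmas \ref{key} and \ref{osg}.
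\end{proof}

\section{The criterion for well-posedness}

\subsection{Existence and uniqueness}

\begin{theorem}\label{exist}
Under (A) and \eqref{div}, equation \eqref{adj} has exactly one solution.
\end{theorem}

\begin{proof}
Theorem \ref{stab} with $\varepsilon=0$ gives uniqueness of $p$. Lemma \ref{scalar}(ii) then gives uniqueness of $(q,r)$, and the equation determines $k$.

For existence, start from the zero quadruple and use Lemma \ref{scalar}(iv) to form successive successors $(p^{(l)},q^{(l)},r^{(l)},k^{(l)})$ with terminal value $\xi$. On an interval $[s,t]$ put
\[
\mathcal N_l=\sup_{s\le\tau\le t}\|p^{(l)}_\tau\|_\infty+[e^{(l)}]_{s,t}.
\]
Lemma \ref{scalar}(iii), applied against the zero solution, together with Lemma \ref{scalar}(i) and \eqref{Vbound}, gives
\[
\mathcal N_{l+1}\le C\|p_t^{(l+1)}\|_\infty+C\sqrt{t-s}\,(1+\mathcal N_l).
\]
In particular each $\mathcal N_l$ is finite, and the iteration is well defined. Cut $[0,T]$ into intervals with $C\sqrt{t-s}\le\frac12$. Backward induction over these intervals bounds $\mathcal N_l$ on each of them uniformly in $l$. Hence all iterates lie in one set $\mathcal B_R$.

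The function
\[
m(s)=\limsup_{l,l'\to\infty}\ \sup_{\tau\ge s}\|p^{(l)}_\tau-p^{(l')}_\tau\|_\infty
\]
is nonincreasing and vanishes at $T$. By Lemma \ref{key} it satisfies \eqref{basic} with $\tilde m=m$. Lemma \ref{osg} gives $m\equiv0$, so $p^{(l)}$ converges uniformly. By Lemma \ref{scalar}(ii), $(q^{(l)},r^{(l)})$ converges in $M_G^2\times H_G^2$. The equations then show that $k^{(l)}$ converges for $\|\sup_t|\cdot|\|_2$. Since $\cK$ is closed, the limit is a solution.
\end{proof}

\subsection{An extremal control problem}

Define two nondecreasing processes
\[
S^1_t=\frac{\langle B\rangle_t-a_1t}{a_2-a_1},\qquad S^2_t=\frac{a_2t-\langle B\rangle_t}{a_2-a_1},\qquad S^1_t+S^2_t=t .
\]
The process $S^i$ is constant while the variance rate is $a_i$. By (P1),
\begin{equation}\label{inK}
-\int_0^\cdot\eta\,dS^i\in\cK\qquad\text{for every bounded nonnegative }\eta\in M_G^2 .
\end{equation}

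For $i=1,2$ write $i'=3-i$. With controls in $[-1,1]$, consider
\begin{gather*}
dx_t^i=-\sin(x_t^i)\,dS_t^i+\int_\Gamma(1+u_t)\,c(\theta)\sin(x_{t-}^{i'})\,\tN(dt,d\theta),\qquad x_0=0,\\
J(u)=\hE\Big[\sin x_T^1+\sin x_T^2+\int_0^Tu_t^2dt\Big].
\end{gather*}
This is of the form \eqref{state}, with bounded coefficients that are smooth in $(x,u)$. The state stays at $0$, so $u=0$ is the unique optimal control. Its adjoint equation is
\begin{equation}\label{ex}
dp_t^i=p_t^i\,dS_t^i-\langle c,r_t^{i'}\rangle_\nu dt+q_t^idB_t+\int_\Gamma r_t^i\,d\tN+dk_t^i,\qquad i=1,2,
\end{equation}
with $p_T=\mathbf 1=(1,1)$. It satisfies (A). The sines serve only to make the coefficients bounded. For the linear system with jump coefficient $c(\theta)(x^{i'}+u)$ and terminal cost $x^1+x^2$, the adjoint equation along every trajectory is again \eqref{ex}.

One solution is $p=\mathbf 1$, $q=r=0$, $k^i=-S^i$. To find others, we solve the forward equation
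\begin{equation}\label{fwd}
dy_t^i=\eta_t^i\,dS_t^i-\langle c,r_t^{i'}\rangle_\nu dt+\int_\Gamma r_t^i\,d\tN,\qquad|y|\le\tfrac12,\quad|\eta|\le\tfrac12,
\end{equation}
in which we are free to choose $\eta^i\in M_G^2$ and $r^i\in H_G^2$. By \eqref{inK}, any solution of \eqref{fwd} gives a solution of \eqref{ex} with terminal value $\mathbf 1+y_T$:
\begin{equation}\label{lift}
p=\mathbf 1+y,\qquad q=0,\qquad dk^i=-(1+y^i-\eta^i)\,dS^i .
\end{equation}

We want to steer $y$ towards $0$ under all laws at once. When the variance rate is $a_1$, the term $\eta^1$ has no effect, and $y^1$ must be moved by the jumps of $y^2$. The term $\eta^2$ is then available to keep $y^2$ small. The next lemma arranges this so that $y^1$ plus a small multiple of $(y^2)^2$ moves at constant speed, whatever the volatility and the jumps.

\begin{lemma}\label{halve}
Let $0<\delta\le\frac14$, define $\lambda$ by $\psi(\lambda)=1/(2\delta)$, and assume $\lambda\ge4$. Suppose that $t_1=t_0+8\lambda/\psi(\lambda)\le T$. From any $y_{t_0}$ with entries in $L_G^2(\cF_{t_0})$ and $|y_{t_0}|\le\delta$, there is a solution of \eqref{fwd} on $[t_0,t_1]$ with
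\[
|y|\le2\delta,\qquad\|r^i\|_\nu^2\le\delta,\qquad|y_{t_1}|\le\delta/2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the feedback.} Put
\[
\ell=\frac\delta4,\qquad\rho=\ell\,(1\wedge\lambda c),\qquad v=\langle c,\rho\rangle_\nu=\frac{\ell\psi(\lambda)}{\lambda}=\frac1{8\lambda},\qquad\omega=\frac{2v}{\ell}.
\]
Then $v\le\frac1{32}$ and $\|\rho\|_\nu^2\le\ell\lambda v=\ell/8$. Also put
\[
\zeta=y^1_{t_0}/\delta\in[-1,1],\qquad\mu=2\zeta^2\|\rho\|_\nu^2/\ell\in[0,\tfrac14].
\]
For $z\in\mathbb R$ define
\begin{align*}
\varphi(z)&=(1-z^2/\ell^2)^+,&H(z)&=-\frac{\ell z}{4(z^2\vee\ell^2)}\big(1-\mu-\mu\varphi(z)\big),\\
R_2(z)&=\zeta\varphi(z)\rho,&R_1(z)&=-\zeta\omega\big(2zR_2(z)+R_2(z)^2\big),
\end{align*}
and $\Pi(z)=\langle c,R_1(z)\rangle_\nu$. The functions $R_1,R_2,\Pi$ vanish for $|z|\ge\ell$, and
\[
|R_2|\le\rho\le\ell,\qquad|R_1|\le6v\rho,\qquad|\Pi|\le6v^2,\qquad|H|\le\tfrac14,\qquad zH(z)\le0 .
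\]
Since $1-\varphi(z)=z^2/(z^2\vee\ell^2)$, we have $2\omega zH=-v(1-\varphi-\mu+\mu\varphi^2)$. Moreover $\omega\|R_2\|_\nu^2=v\mu\varphi^2$. Therefore
\begin{equation}\label{ident}
v(1-\mu)+2\omega zH(z)+\omega\|R_2(z)\|_\nu^2=v\varphi(z).
\end{equation}

\emph{Step 2: the solution on the first half of $[t_0,t_1]$.} This half has length $4\lambda/\psi(\lambda)=\delta/v$. Solve
\begin{equation}\label{z}
dz_t=H(z_t)\,dS^2_t-\Pi(z_t)\,dS_t^1+\int_\Gamma R_2(z_{t-})\,d\tN,\qquad z_{t_0}=y^2_{t_0}.
\end{equation}
The coefficients are bounded and Lipschitz in $(z,\zeta)$, with $R_1,R_2$ viewed in $L^2(\nu)$. So Picard iteration converges uniformly in $P$, and gives $z\in M_G^2$ with $z_t\in L_G^2(\cF_t)$. Set $y^2=z$, $r^i=R_i(z_-)$ and
\begin{gather}
\eta^2=H(z)+\Pi(z),\qquad\eta^1=2\zeta\omega z\,\eta^2,\notag\\
y_t^1=\zeta\big\{\delta-v(1-\mu)(t-t_0)-\omega(z_t^2-z_{t_0}^2)\big\}.\label{y1}
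\end{gather}
Superscripts on $y,\eta,r,S$ are indices. The drift in \eqref{z} can be written in two ways:
\[
H\,dS^2-\Pi\,dS^1=\eta^2dS^2-\Pi\,dt=H\,dt-\eta^2dS^1 .
\]
The first gives \eqref{fwd} for $i=2$. With the second, It\^o's formula gives
\[
dy^1=\eta^1dS^1-\zeta\big\{v(1-\mu)+2\omega zH+\omega\|R_2\|_\nu^2\big\}dt+\int_\Gamma r^1d\tN .
\]
By \eqref{ident}, the coefficient of $dt$ is $-\zeta v\varphi(z)=-\langle c,R_2(z)\rangle_\nu$. This is \eqref{fwd} for $i=1$.

\emph{Step 3: the bounds.} We claim that, for every constant $M\ge\delta/2$,
\begin{equation}\label{conf}
|z_{t_0}|\le M\quad\Longrightarrow\quad|z_t|\le M\ \text{ throughout}.
\end{equation}
Apply It\^o's formula to $((|z|-M)^+)^3$. Jumps start in $(-\ell,\ell)$ and end in $[-2\ell,2\ell]$, and $2\ell\le M$. Thus the jump terms and the $\Pi$ term vanish. The $H$ term is nonpositive, which proves \eqref{conf}.

In particular $|z|\le\delta$. It follows that
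\[
\omega|z_t^2-z_{t_0}^2|\le8v\delta\le\delta/4,\qquad|\eta^2|\le\tfrac14+6v^2\le\tfrac12,\qquad|\eta^1|\le8v\le\tfrac14 .
\]
By \eqref{y1}, $|y^1|\le5\delta/4$ throughout, and $|y^1|\le\mu\delta+\delta/4\le\delta/2$ at time $t_0+\delta/v$. Also $\|r^i\|_\nu^2\le\|\rho\|_\nu^2\le\delta$.

\emph{Step 4: the second half.} At the midpoint, $|y^1|\le\delta/2$ and $|y^2|\le\delta$. Repeat the construction with the same $\delta$ and the two indices exchanged. It ends with $|y^2|\le\delta/2$, while \eqref{conf} with $M=\delta/2$ keeps $|y^1|\le\delta/2$.
\end{proof}

Iterating the lemma gives the converse of Theorem \ref{stab}.

\begin{theorem}[Lower bound]\label{lower}
Assume $\int c\,d\nu=\infty$. There is $\Delta_0>0$, depending on $c,\nu,T$, with the following property. If $0\le\varepsilon<\Delta\le\Delta_0$ and
\[
I(\varepsilon,\Delta)\le T/50,
\]
then every point of $\mathbf 1+[-\Delta,\Delta]^2$ is the initial value $p_0$ of a solution of \eqref{ex} with $q=0$, $\|p-\mathbf 1\|_\infty\le2\Delta$ and $\|p_T-\mathbf 1\|_\infty\le\varepsilon$.
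\end{theorem}

\begin{proof}
Put $\delta_j=2^{-j}\Delta$ and define $\lambda_j$ by $\psi(\lambda_j)=1/(2\delta_j)$. Since $\psi(\lambda)/\lambda\to\infty$, we can take $\Delta_0\le\frac14$ so small that $\psi(\lambda_0)\ge\lambda_0\ge4$. Let $J$ be the least index with $\delta_J\le\varepsilon$. Then $\lambda_J\le\psi(\lambda_J)\le1/\varepsilon$. If $\varepsilon=0$, let $J=\lambda_J=\infty$.

Start from $y_0=p_0-\mathbf 1$ and apply Lemma \ref{halve} successively with $\delta=\delta_j$ for $j<J$. We check that there is enough time. Since $\psi(\lambda_{j+1})=2\psi(\lambda_j)$ and $\psi(\lambda)/\lambda^2$ is nonincreasing, $\lambda_{j+1}\ge\sqrt2\,\lambda_j$. Hence
\[
\int_{\lambda_j}^{\lambda_{j+1}}\frac{d\lambda}{\psi(\lambda)}\ge\frac{(\sqrt2-1)\lambda_j}{2\psi(\lambda_j)}\ge\frac{\lambda_j}{5\psi(\lambda_j)} .
\]
Using $1/\Delta=2\psi(\lambda_0)$ and \eqref{log}, the total duration is
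\[
t_*=\sum_{j<J}\frac{8\lambda_j}{\psi(\lambda_j)}\le40\,I(\varepsilon,\Delta)+\frac{40\lambda_0}{\psi(\lambda_0)}\log\frac{2\psi(\lambda_0)}{\lambda_0}.
\]
The last term tends to $0$ with $\Delta$. So $t_*\le T$ if $\Delta_0$ is small enough.

After $t_*$ take $\eta=r=0$. If $J<\infty$, then $|y_T|\le\delta_J\le\varepsilon$. If $J=\infty$, then $y_t\to0$ uniformly as $t\uparrow t_*$, and we set $y=0$ on $[t_*,T]$. In that case $|\eta|$ and $\|r^i\|_\nu$ are bounded, so the finite concatenations converge in $M_G^2$ and $H_G^2$, and \eqref{fwd} holds on $[0,T]$. Formula \eqref{lift} gives the required solution.
\end{proof}

When $c\notin L^1(\nu)$, the last term of \eqref{upper} tends to $0$ with $\Delta$. Thus, for small $\Delta$, a terminal error $\varepsilon$ can produce an error $\Delta$ when $I(\varepsilon,\Delta)\le T/50$, and cannot when $I(\varepsilon,\Delta)>5C_1T$.

\subsection{The main result}

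\begin{theorem}\label{main}
Fix $n\ge2$, $T>0$, $0<a_1<a_2$, $\nu$ and $c$ as in Section 2. The following are equivalent.
\begin{enumerate}
\item[(a)] $\int_1^\infty d\lambda/\psi(\lambda)=\infty$.
\item[(b)] Every $n$-dimensional equation \eqref{adj} satisfying (A) has exactly one solution.
\item[(c)] Equation \eqref{ex} with $p_T=\mathbf 1$ has only one bounded solution.
\end{enumerate}
If these conditions fail, the initial values of the bounded solutions in (c) fill a neighbourhood of $\mathbf 1$. If they hold, the map $\xi\mapsto p$ is uniformly continuous for $\|\cdot\|_\infty$ on bounded sets. It is Lipschitz on bounded sets for all the equations in (b) if and only if $c\in L^1(\nu)$.
\end{theorem}

\begin{proof}
Theorem \ref{exist} shows that (a) implies (b). Adding $n-2$ zero components shows that (b) implies (c). If (a) fails, then $c\notin L^1(\nu)$, because $\psi(\lambda)\le\lambda\int c\,d\nu$. Moreover $I(0,\Delta)\to0$ as $\Delta\to0$. Theorem \ref{lower} with $\varepsilon=0$ gives the asserted family of solutions, so (c) fails.

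The right side of \eqref{upper} is bounded for $\Delta\le1$. Under (a), $I(\varepsilon,\Delta)\to\infty$ as $\varepsilon\to0$ for each fixed $\Delta$. This proves uniform continuity.

If $c\in L^1(\nu)$, then $\log(\Delta/\varepsilon)\le I(\varepsilon,\Delta)\int c\,d\nu\le C$ in Theorem \ref{stab}. Together with Lemma \ref{bdd}, this is the Lipschitz bound. If $c\notin L^1(\nu)$, then \eqref{log} gives $I(\Delta/M,\Delta)\to0$ as $\Delta\to0$, for every $M>1$. By Theorem \ref{lower}, the Lipschitz constant for \eqref{ex} near $\xi=\mathbf 1$ is at least $M$ for every $M$.
\end{proof}

\begin{corollary}
Let $\Gamma=[0,1]$, $c(\theta)=\theta$ and $\nu(d\theta)=\theta^{-1-\alpha}d\theta$, with $0<\alpha<2$. Consider equations satisfying (A), with $\xi$ in a bounded set and with the uniform norm.
\begin{enumerate}
\item For $\alpha<1$, the solution exists, is unique, and $p$ is Lipschitz in $\xi$.
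\item For $\alpha=1$, it exists, is unique, and $p$ is H\"older in $\xi$ of every order below $e^{-4C_1T}$, with $C_1$ independent of $T$. For \eqref{ex}, the map $\xi\mapsto p_0$ is not H\"older at $\mathbf 1$ of any order above $e^{-T/50}$.
\item For $\alpha>1$, equation \eqref{ex} with $p_T=\mathbf 1$ has a continuum of bounded solutions. The same holds for $\nu(d\theta)=\theta^{-2}\log^\epsilon(e/\theta)\,d\theta$, for every $\epsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\alpha<1$ we have $c\in L^1(\nu)$. In the third case, $\psi(\lambda)$ is of order $\lambda^\alpha$, respectively $\lambda\log^{1+\epsilon}\lambda$, so \eqref{div} fails. For $\alpha=1$ and $\lambda\ge1$ we have $\psi(\lambda)=\lambda\log(e\lambda)$, and therefore
\[
I(\varepsilon,\Delta)=\log\frac{\log(e/\varepsilon)}{\log(e/\Delta)} .
\]
As $\varepsilon\to0$, inequality \eqref{upper} first forces $\Delta\to0$, and then gives
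\[
\log(e/\Delta)\ge\big(e^{-4C_1T}-o(1)\big)\log(e/\varepsilon).
\]
For the converse, apply Theorem \ref{lower} with $\Delta/e=(\varepsilon/e)^{\exp(-T/50)}$.
\end{proof}

\begin{remark}
The independence of $B$ and $N$ in \cite{GRK} can also be read as independence under each law, which gives a subfamily of $\cP$. Theorem \ref{lower} remains true for that subfamily, since \eqref{inK} only uses continuations with constant volatility. Our positive results are proved for the full family $\cP$, in which the volatility may react to past jumps.
\end{remark}

\end{document}
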